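# The Reliability Function of Remote Strong Coordination at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder uses rate-limited common randomness to send a message over a discrete memoryless channel, while forcing the output of an observer's channel to look i.i.d. We prove a single-letter lower bound on the error probability of all such codes. If the decoder's channel has positive entries and linearly independent rows, the bound gives the exact error exponent on an interval of rates ending where the exponent vanishes. This holds for every observer's channel, feasible target and common randomness rate for which a positive exponent is possible. If the observer sees the input itself, the bound is tight above a critical rate for every decoder's channel. Both results extend to secret messages, the first under a slope condition.

## I. Introduction

Remote strong coordination was introduced by Cervia, Oechtering and Skoglund [1]. An encoder and a decoder share common randomness and communicate over a noisy channel, while the sequence received by a third agent, Eve, must be close in total variation to a prescribed i.i.d. law. In [1] the decoding error probability is only required to vanish. We ask how fast it can vanish.

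When common randomness is scarce, the encoder has to add private noise, so each message occupies a cloud of inputs. The likeliest errors push the output away from the centre of the cloud. The classical sphere-packing argument [2], [3] replaces the channel by another memoryless channel, which cannot depend on that centre. Moreover, an arbitrary code has no designated centres, and its clouds are constrained only through Eve's channel.

We obtain a sphere-packing bound for this setting by steering the noise with the past outputs of an auxiliary receiver. Suppose the decoder's channel has positive entries and linearly independent rows. We show that a receiver slightly better than the decoder then makes the bound exact at high rates, with no ordering assumed between the decoder and Eve.

We treat two of the criteria in [1]: control of Eve's marginal distribution, and control with secrecy. Targets that vary with the message are not treated, and the exponent at low rates remains open.

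Section II fixes the notation, and Section III gives the model and the results. Sections IV and V contain the achievability and converse proofs.

## II. Notation

All alphabets are finite and logarithms are natural. We write $\mathbb V$ for total variation distance, $\|\cdot\|$ for the $\ell_1$ norm, and $|t|^+=\max\{t,0\}$. Distributions are row vectors and channels are stochastic matrices, so $aW$ is the output law of $W$ under the input law $a$.

A channel is *positive* if all its entries are positive. It is *regular* if, in addition, its rows are linearly independent. For example, every positive binary-input channel with nonzero capacity is regular.

## III. System Model and Main Results

### A. System Model

Let $W=\bar P_{Y|X}$ be the decoder's channel and $V=\bar P_{Z|X}$ be Eve's. The target $q=\bar P_Z$ is assumed *feasible*: $P_XV=q$ for some $P_X$.

The message $M\in\mathcal M_n$ and the common randomness $C\in\mathcal C_n$ are independent and uniform, with

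$$\tfrac1n\log|\mathcal M_n|\to R_M>0,\qquad \tfrac1n\log|\mathcal C_n|\to R_C\ge0 .$$

A stochastic encoder maps $(M,C)$ to $X^n$. The decoder, deterministic without loss of generality, maps $(Y^n,C)$ to $\hat M$. Put $p_e=\mathbb P\{\hat M\ne M\}$. The two criteria are

$$\mathbb V(P_{Z^n},q^{\otimes n})\to0,\tag{1a}$$

$$\max_m\mathbb V(P_{Z^n|M=m},q^{\otimes n})\to0\quad\text{and}\quad I(M;Z^n)\to0.\tag{1b}$$

**Definition 1.** The *reliability function* $E_Z(R_M,R_C)$ is the supremum of $\liminf-\frac1n\log p_e$ over code sequences satisfying (1a). The function $E_{\rm ind}(R_M,R_C)$ is defined likewise with (1b).

To treat both together, we write $E$ for either function and set

$$B=R_M+R_C\ \text{ under (1a)},\qquad B=R_C\ \text{ under (1b)}.$$

We assume $B>0$.

### B. Main Results

Let $\mathcal P(B)$ be the set of laws $P_{UX}$ with $P_XV=q$ and $I(U;Z)\le B$. A *test channel* is a channel $Q(y|u,x)$ that vanishes wherever $W(y|x)$ does. The subscript in $I_Q$ means that $Y$ is generated by $Q$. Without a subscript, outputs are generated from $X$ by their own channels. Define

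$$E_0(\rho,P)=\min_Q\{D(Q\|W|P)+\rho I_Q(U;Y)\},\tag{2}$$

$$e_0(\rho,B)=\sup_{P\in\mathcal P(B)}E_0(\rho,P),\qquad \Phi(B)=\sup_{P\in\mathcal P(B)}I(U;Y),$$

$$E_r(R,B)=\max_{0\le\rho\le1}\{e_0(\rho,B)-\rho R\},\qquad E_{sp}(R,B)=\sup_{\rho\ge0}\{e_0(\rho,B)-\rho R\}.$$

Both terms in (2) are convex in $Q$, so the minimax theorem gives

$$E_r(R,B)=\sup_{P\in\mathcal P(B)}\min_Q\{D(Q\|W|P)+|I_Q(U;Y)-R|^+\},\tag{3}$$

$$E_{sp}(R,B)=\sup_{P\in\mathcal P(B)}\ \min_{Q:\,I_Q(U;Y)\le R}D(Q\|W|P).\tag{4}$$

A minimum over an empty set is $+\infty$.

#### 1) General case

Let $\Gamma$ be any channel from $X$ to an auxiliary output $J$. It defines two sets.

- $\mathcal Q_\Gamma$ consists of the test channels of the form $Q(y|u,x)=\sum_j\Gamma(j|x)K(y|u,j)$, where $K$ is a channel.
- $\mathcal A_\Gamma(B)$ consists of the laws $P_{UX}$ with $P_XV=q$ for which some $A$ satisfies $(U,A)-X-(J,Z)$ and

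$$I(UA;Z)\le B+I(A;J|U).\tag{5}$$

**Theorem 1.** For all $W$, $V$ and $\Gamma$, and every $R<R_M$,

$$E_r(R_M,B)\ \le\ E\ \le\ \sup_{P\in\mathcal A_\Gamma(B)}\ \min_{Q\in\mathcal Q_\Gamma:\ I_Q(U;Y)\le R}D(Q\|W|P).\tag{6}$$

If $W$ is positive, one may take $R=R_M$. The right side also bounds $\limsup-\frac1n\log p_e$, even if the distance in (1a) or (1b) is only bounded away from $1$.

Define the critical rate $R_{cr}(B)=\inf\{R:E_{sp}(R,B)=E_r(R,B)\}$.

**Corollary 1.** If $Z=X$, then $E\le E_{sp}(R,B)$ for every $W$ and every $R<R_M$. In particular, $E=E_r(R_M,B)$ whenever $R_M>R_{cr}(B)$.

#### 2) Secrecy constraints

From now on Eve's channel is arbitrary.

**Theorem 2.** Let $W$ be regular. Suppose that $\Phi(R_C)>0$ and that

$$\Phi(R_C)-\Phi(B_1)<R_C-B_1\quad\text{for some }B_1\in[0,R_C).$$

Then there is $R_0<\Phi(R_C)$ such that

$$E_{\rm ind}(R_M,R_C)=E_r(R_M,R_C)\qquad\text{for all }R_M\ge R_0 .$$

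This value is positive exactly when $R_M<\Phi(R_C)$.

The hypotheses on $\Phi$ hold, for instance, whenever $0<\Phi(R_C)<R_C$.

### C. Control of the marginal distribution

Under (1a) no slope condition is needed. With $\sup\emptyset=0$, put

$$R^*=\sup\{I(U;Y):\ P_XV=q,\ \ I(U;Z)-I(U;Y)<R_C\}.$$

**Theorem 3.** Let $W$ be regular, and let $V$, the feasible target $q$ and $R_C\ge0$ be arbitrary. Then $E_Z(R_M,R_C)>0$ if and only if $R_M<R^*$. If $R^*>0$, there is $R_0\in(0,R^*)$ such that

$$E_Z(R_M,R_C)=E_r(R_M,R_M+R_C)\qquad\text{for all }R_M\ge R_0 .$$

In Theorems 2 and 3, $R_0$ depends on $W$, $V$, $q$ and $R_C$. It suffices to take $|\mathcal U|\le|\mathcal X|+|\mathcal Y|+1$ when evaluating $E_r$.

**Corollary 2.** In the setting of Theorem 3, suppose that only one $P_X$ satisfies $P_XV=q$, and let $R_0\le R_M<R^*$. Additional common randomness can strictly increase $E_Z$ if and only if

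$$R_C<I(X;Z)-R_M .$$

The rate $R^*$ has already reached $I(X;Y)$ once $R_C>I(X;Z)-I(X;Y)$. Common randomness can therefore improve reliability after it has stopped improving the rate.

**Remark 1.** The definition of $R^*$ has the common randomness constraint of [1, Prop. 2], but it bounds the message rate by $I(U;Y)$ rather than $I(X;Y)$. In the region as printed in [1], a constant auxiliary variable would make that constraint void. None of our proofs uses the statements of [1].

**Remark 2 (Binary symmetric channels).** Let $W$ and $V$ have crossover probabilities $p,p'\in(0,\frac12)$, and let $q$ be uniform. Let $U$ be a uniform bit, and let $X$ differ from $U$ with probability $\alpha\in(0,\frac12)$, independently of $U$. With $h$ and $d$ the binary entropy and divergence,

$$E_0(\rho,P)=\min_{s,t}\Big\{(1-\alpha)d(s\|p)+\alpha\, d(t\|p)+\rho\big[\log2-h\big((1-\alpha)s+\alpha(1-t)\big)\big]\Big\}.$$

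Here $s$ and $t$ are the crossover probabilities at positions with $x=u$ and $x\ne u$. Differentiation gives $s>p>t$ for $\rho>0$. The minimizing channel thus depends on $u$.

**Remark 3 (The bound $E_{sp}$ can fail for a noisy Eve).** In the same example, take $p<p'$ and $R_C=0$. Padding the message with private randomness up to rate $I(X;Z)$ shows that $E_Z(R_M,0)$ stays bounded away from zero as $R_M\to0$.

On the other hand, $E_{sp}(R_M,R_M)=O(R_M)$. Indeed, for $P\in\mathcal P(R_M)$ the bias $\beta_U=|P_{X|U}(0|U)-\frac12|$ satisfies $\mathbb E\beta_U^2=O(R_M)$ by Pinsker's inequality. Overwriting $Y$ by its less likely value with probability $O(\beta_U)$ makes it independent of $U$, at divergence $O(R_M)$. So Corollary 1 does not extend to all $V$ and all rates.

#### Related work

Criterion (1b) is a keyed form of the effective secrecy of Hou and Kramer [4]. Wang and Moulin [5] give achievable error exponents for steganography with a noiseless observer and an unrestricted key. Achievable wiretap exponents appear in [6], [7]. The left inequality in (6) uses the same standard tools. The contribution here is the converse and its tightness. We know of no earlier matching converse when the common randomness constraint forces a nontrivial auxiliary variable.

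Exponents of a similar form occur in source coding with a helper [8] and in oblivious relaying [9]. Perturbing a sequence letter by letter according to its past goes back to Marton [10], and related arguments give asymptotic isoperimetric bounds [11], [12]. Corollary 1 is close in spirit to those results. They do not cover a noisy Eve, for whom the constrained sequence differs from the one being perturbed. We also use the auxiliary receiver idea of Gohari and Nair [13] and the conditioning method of Tyagi and Watanabe [14].

## IV. Achievability

The proof has four steps:

1. construction of a random code;
2. approximation of the target distribution;
3. analysis of the decoder;
4. selection of one code.

Step 2 uses the soft covering lemma.

**Lemma 1** ([6], [15]). Draw $e^{n(B+o(1))}$ words independently from $P_U^{\otimes n}$, and send a uniformly chosen one through $P_{Z|U}^{\otimes n}$. If $B>I(U;Z)$, the expected total variation distance between the output law and $P_Z^{\otimes n}$ decays exponentially in $n$.

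### A. Achievability Proof of Theorem 1

The inner minimum in (3) is continuous in $P$. By erasing $U$ with small probability, we may therefore fix $P\in\mathcal P(B)$ with $I(U;Z)<B$.

#### 1) Random code

Fix $\gamma>0$. Draw the words $U^n(m,c)$ independently from $P_U^{\otimes n}$, conditioned on having type within $\gamma/2$ of $P_U$. The encoder draws $X^n$ from $P_{X|U}^{\otimes n}(\cdot|U^n(M,C))$, conditioned on the joint type being within $\gamma$ of $P$.

#### 2) Approximating the target distribution

Each conditioning removes an exponentially small probability. So the scheme can be coupled with the unconditioned one in such a way that the transmitted words differ with exponentially small probability.

Under (1a), apply Lemma 1 to the whole codebook. Under (1b), apply it to the words of each message. In both cases the expected distance is exponentially small.

#### 3) Reliable communication

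The decoder picks the $m$ that maximizes the empirical mutual information between $U^n(m,C)$ and $Y^n$. We use two standard type estimates [3].

- If the transmitted pair $(U^n,X^n)$ has type $\hat P$, the output has conditional type $Q$ with probability at most $e^{-nD(Q\|W|\hat P)}$.
- An independent codeword has empirical mutual information at least $r$ with a given output with probability at most $e^{-nr+o(n)}$.

By the union bound, the expected error probability is at most

$$\max_{\|\hat P-P\|\le\gamma}\exp\Big(-n\min_Q\{D(Q\|W|\hat P)+|I_Q(U;Y)-R_M|^+\}+o(n)\Big),$$

where $I_Q$ is computed under $\hat P$.

#### 4) Selecting a code

By Markov's inequality, some codebook has both its error probability and its average distance at most three times their expectations.

Under (1b), start with twice as many messages. Keep half of them whose error probability and distance are both at most four times the averages. The distances are exponentially small, so continuity of entropy gives $I(M;Z^n)\to0$.

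Letting $\gamma\to0$ and using (3) proves $E\ge E_r(R_M,B)$. ∎

## V. Converse

The output we construct depends on a hidden process. The following inequality lets us change measure without computing its marginal law.

**Lemma 2.** Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, and put $p_t(y)=\mathbb P\{Y_t=y|\mathcal F_{t-1}\}$. For every $\mathcal F_0$-measurable function $r:\mathcal Y^n\to[0,\infty)$,

$$\mathbb E\,\frac{r(Y^n)}{\prod_tp_t(Y_t)}\le\mathbb E\sum_{y^n}r(y^n).$$

*Proof.* Let $r_t(y^t)$ be the sum of $r$ over all completions of $y^t$. Then $r_t(Y^t)/\prod_{s\le t}p_s(Y_s)$ is a supermartingale. ∎

### A. Converse Proof of Theorem 1

Consider codes whose distance in (1a) or (1b) is at most $\delta<1$. Pass to a subsequence along which $-\frac1n\log p_e$ tends to its limit superior. Fix $\zeta\in(0,\frac12)$ with $R+3\zeta<R_M$.

Put $L=(M,C)$. Generate $J^n$ through $\Gamma^{\otimes n}$, conditionally independently of $(L,Z^n)$ given $X^n$. Let

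$$\pi_t(j)=\mathbb P\{J_t=j\,|\,L,J^{t-1}\}.$$

Let $U_t$ be the vector obtained by rounding each entry of $\pi_t$ up to a multiple of $\zeta/|\mathcal J|$. It is a function of $(L,J^{t-1})$, its alphabet does not depend on $n$, and

$$\pi_t(j)\le U_t(j),\qquad\sum_jU_t(j)\le1+\zeta.\tag{7}$$

#### 1) Rate of common randomness

We first find a sufficiently likely joint type of $(U^n,X^n)$ whose limit lies in $\mathcal A_\Gamma(B)$.

Under (1a), consider the sequences $z^n$ that satisfy three conditions: $q^{\otimes n}(z^n)>0$, the type of $z^n$ is within $n^{-1/3}$ of $q$, and $P_{Z^n}(z^n)\le nq^{\otimes n}(z^n)$. This set has $q^{\otimes n}$-probability $1-o(1)$. It therefore has probability at least $1-\delta-o(1)$ under the code. Since $P_{Z^n|L}\le|\mathcal M_n||\mathcal C_n|P_{Z^n}$, on this event

$$-\log P_{Z^n|L}(Z^n|L)\ge n(H(q)-B)-o(n).\tag{8}$$

Under (1b), use $P_{Z^n|M}$ in place of $P_{Z^n}$, together with $P_{Z^n|L}\le|\mathcal C_n|P_{Z^n|M}$. This again gives (8).

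Split the event according to the joint type of $(U^n,X^n)$. One part $\mathcal E$, with type $P_n$, has probability at least $n^{-O(1)}$. Along a further subsequence, $P_n\to P$.

A tilde will denote quantities conditioned on $\mathcal E$. Then $D(\tilde{\mathbb P}\|\mathbb P)=O(\log n)$, so (8) gives

$$\tilde H(Z^n|L)\ge n(H(q)-B)-o(n).\tag{9}$$

Let $A_t=(L,J^{t-1},Z_{t+1}^n)$ and $a_t=\tilde P_{X_t|A_t}$. Expand $D(\tilde{\mathbb P}\|\mathbb P)$ by the chain rule in the order $L,X^n,Z^n,J_1,\dots,J_n$. Expand it also in the order $L,X^n,J^n,Z_n,\dots,Z_1$. Joint convexity of divergence then yields

$$\sum_t\tilde{\mathbb E}\,D(\tilde P_{J_t|A_t}\|a_t\Gamma)+\sum_t\tilde{\mathbb E}\,D(\tilde P_{Z_t|A_t}\|a_tV)=O(\log n).\tag{10}$$

Let $T$ be an independent uniform time index. Given $\mathcal E$, the pair $(U_T,X_T)$ has law $P_n$ and $Z_T$ has law $q+o(1)$. Also, $U_t$ is a function of $A_t$. By (10) and Pinsker's inequality, $P_XV=q$ and

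$$\tilde H(J^n|L)\le n\tilde H(J_T|U_T)=nH(J|U)+o(n),\tag{11}$$

where $H(J|U)$ is computed from $P$ and $\Gamma$.

Let $\psi$ be the lower convex envelope of $a\mapsto H(a\Gamma)-H(aV)$. It is continuous on the simplex. Telescoping $\tilde H(J^t,Z_{t+1}^n|L)$ over $t$ gives

$$\begin{aligned}\tilde H(J^n|L)-\tilde H(Z^n|L)&=\sum_t\big[\tilde H(J_t|A_t)-\tilde H(Z_t|A_t)\big]\\&\overset{(a)}=\sum_t\tilde{\mathbb E}\big[H(a_t\Gamma)-H(a_tV)\big]+o(n)\\&\overset{(b)}\ge n\sum_uP(u)\,\psi(P_{X|U=u})-o(n).\end{aligned}$$

Step $(a)$ follows from (10) and uniform continuity of entropy. Step $(b)$ is Jensen's inequality given $U_T$. Combining this with (9) and (11),

$$\sum_uP(u)\,\psi(P_{X|U=u})\le H(J|U)-H(q)+B .$$

By Carathéodory's theorem, the left side equals $H(J|UA)-H(Z|UA)$ for some finite $A$. The inequality is then exactly (5). Hence $P\in\mathcal A_\Gamma(B)$.

#### 2) Rate of the message

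Let $Q\in\mathcal Q_\Gamma$, with kernel $K$, attain the minimum in (6) for this $P$. If no such $Q$ exists, the bound is trivial.

Return to the unconditioned law $\mathbb P$, and use fresh randomness to generate

$$Y'_t\sim K(\cdot|U_t,J_t).$$

Given $(L,X^n,J^{t-1},Y'^{\,t-1})$, the symbol $Y'_t$ has law $Q(\cdot|U_t,X_t)$. By Azuma's inequality, the type of $(U^n,X^n,Y'^n)$ is within $n^{-1/3}$ of the type of $(U^n,X^n)$ multiplied by $Q$, except with probability $e^{-\Omega(n^{1/3})}$. So there is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $n^{-O(1)}$ on which this joint type is $P\times Q+o(1)$.

Let $\mathcal D_L$ be the decoding set of $M$ under $C$. Let $Q_Y$ be the output law under $P\times Q$, and put $S=(1-\zeta)Q_Y+\zeta/|\mathcal Y|$. Apply Lemma 2 with $\mathcal F_t=\sigma(L,J^t,Y'^t)$ and $r=S^{\otimes n}\mathbf 1_{\mathcal D_L}$. For each value of $C$ the decoding sets are disjoint, so

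$$\mathbb E\Big[\mathbf 1\{Y'^n\in\mathcal D_L\}\prod_t\frac{S(Y'_t)}{p_t(Y'_t)}\Big]\le\frac1{|\mathcal M_n|},\tag{12}$$

where $p_t(y)=\sum_j\pi_t(j)K(y|U_t,j)$.

By (7), $p_t$ is dominated by a vector that depends only on $U_t$ and has mass at most $1+\zeta$. Gibbs' inequality for the empirical law of $(U^n,Y'^n)$ therefore gives, on $\mathcal E'$,

$$\sum_t\log p_t(Y'_t)\le n\big(\zeta-H_Q(Y|U)\big)+o(n).$$

On the same event, $-\sum_t\log S(Y'_t)\le n(H_Q(Y)+2\zeta)+o(n)$. Since $I_Q(U;Y)\le R$, inequality (12) implies

$$\mathbb P(\mathcal E'\cap\{Y'^n\in\mathcal D_L\})\le e^{-n(R_M-R-3\zeta)+o(n)}.$$

This is exponentially small. Hence $\mathcal E'\cap\{Y'^n\notin\mathcal D_L\}$ has probability at least $n^{-O(1)}$.

#### 3) Probability of error

Apply Lemma 2 again, now with $\mathcal F_t=\sigma(L,X^n,J^t,Y'^t)$ and $r=W^{\otimes n}(\cdot|X^n)\mathbf 1_{\mathcal D_L^c}$. This gives

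$$p_e\ge\mathbb E\Big[\mathbf 1\{Y'^n\notin\mathcal D_L\}\prod_t\frac{W(Y'_t|X_t)}{Q(Y'_t|U_t,X_t)}\Big]\ge e^{-nD(Q\|W|P)-o(n)},$$

where the last step restricts the expectation to $\mathcal E'$. This proves (6).

Finally, let $W$ be positive with least entry $w$. Take a test channel that is admissible at rate $R_M$, and mix it with the uniform output, giving the latter weight $1-R/R_M$. The result is admissible at rate $R$, and its divergence is larger by at most $(1-R/R_M)\log(1/w)$. Letting $R\uparrow R_M$ completes the proof. ∎

*Proof of Corollary 1.* Take $J=X$. Then $\mathcal Q_\Gamma$ contains every test channel, and (5) reduces to $I(U;X)\le B$. By (4), $E\le E_{sp}(R,B)$ for $R<R_M$.

If the supremum defining $E_{sp}(R,B)$ is attained at some $\rho\le1$, the same is true at all larger $R$. So $E_{sp}=E_r$ above $R_{cr}(B)$, and $E_r$ is continuous in $R$. ∎

### B. Tightness for Regular Channels

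Let $W$ be regular with least entry $w$. Constants in $O(\cdot)$ depend only on $W$ unless stated otherwise.

The right side of (6) differs from (4) in two ways: the test channels are restricted, and (5) allows $I(U;Z)$ to exceed $B$. Lemma 3 deals with the first difference and Lemma 4 with the second.

**Lemma 3.** The minimizer $Q$ in (2) is unique on the support of $P$ and is continuous in $\rho$. On that support it satisfies

$$Q(y|u,x)=W(y|x)\,f_u(y)^{-\rho}e^{g(u,x)},\qquad f_u(y)=\frac{Q_{Y|U}(y|u)}{Q_Y(y)},\tag{13}$$

where $\mathbb E\,g(U,X)=E_0(\rho,P)$. Moreover, $w^{2\rho}\le Q/W\le w^{-2\rho}$.

Off the support of $P$ we set $Q=W$.

*Proof.* Strict convexity gives uniqueness, and compactness then gives continuity.

Suppose $Q$ had a zero entry. Moving a fraction $t$ toward $W$ would lower the divergence by order $t\log(1/t)$. By convexity it would raise $I_Q$ by at most a constant times $t$. So $Q$ is positive, and (13) is the stationarity condition. Taking logarithms and expectations gives $\mathbb Eg=E_0(\rho,P)$.

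For a positive vector $F$, write $\operatorname{osc}F=\log(\max F/\min F)$. Put $\ell=\log(1/w)$ and $m=\max_u\operatorname{osc}f_u$. By (13), each row of $Q$ has oscillation at most $\ell+\rho m$, and hence so does $Q_Y$. Averaging (13) over $x$ gives

$$f_u(y)^{1+\rho}Q_Y(y)=\sum_xP(x|u)e^{g(u,x)}W(y|x),$$

whose right side has oscillation at most $\ell$. Thus $(1+\rho)m\le2\ell+\rho m$, that is, $m\le2\ell$.

Each row of $Q/W$ therefore has oscillation at most $2\rho\ell$. It also has mean $1$ under $W$, which gives the last claim. ∎

The next lemma shows that refining $U$ raises $E_0/\rho$ by almost the full added information. Its error term is multiplicative, which is what makes the final result exact.

**Lemma 4.** There is $c\ge1$, depending only on $W$, such that for every $P_{UAX}$ and every $\rho\le1/c$,

$$E_0(\rho,P_{(UA)X})\ge E_0(\rho,P_{UX})+\rho(1-c\rho)\,I(A;Y|U).$$

*Proof.* Let $Q$ and $Q'$ be the minimizers for $U$ and for $(U,A)$. Put $d=D(Q'\|Q|P)$. By (13) for $Q$,

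$$E_0(\rho,P_{(UA)X})=E_0(\rho,P_{UX})+d+\rho I_{Q'}(UA;Y)-\rho\,\mathbb E_{Q'}\log f_U(Y).$$

Data processing gives

$$I_{Q'}(U;Y)-\mathbb E_{Q'}\log f_U(Y)=D(Q'_{Y|U}\|Q_{Y|U}|P)-D(Q'_Y\|Q_Y)\ge0 .$$

Therefore

$$E_0(\rho,P_{(UA)X})\ge E_0(\rho,P_{UX})+d+\rho I_{Q'}(A;Y|U).\tag{14}$$

We now compare $I_{Q'}(A;Y|U)$ with $I(A;Y|U)$. For positive distributions $p,r$ with $\Delta=p-r$, Taylor's formula gives

$$D(p\|r)=\sum_y\Delta(y)^2\int_0^1\frac{(1-\tau)\,d\tau}{r(y)+\tau\Delta(y)} .$$

When all entries are bounded below, the integral is bounded and Lipschitz in $(p(y),r(y))$. For a second such pair $p',r'$, with $\Delta'=p'-r'$, it follows that

$$|D(p'\|r')-D(p\|r)|=O\Big((\|p'-p\|+\|r'-r\|)\|\Delta\|^2+\|\Delta'-\Delta\|\,\|\Delta\|+\|\Delta'-\Delta\|^2\Big).\tag{15}$$

Let $a=P_{X|UA}$ and $b=P_{X|U}$, viewed as random vectors, and put $v=\mathbb E\|a-b\|^2$. Pinsker's inequality and the linear independence of the rows of $W$ give

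$$v=O\big(I(A;Y|U)\big).\tag{16}$$

Apply (15) with $p=aW$, $r=bW$, $p'=Q'_{Y|UA}$ and $r'=Q'_{Y|U}$. By Lemma 3, all entries are at least $w^3$, and $\|p'-p\|+\|r'-r\|=O(\rho)$.

Let $Q^U$ denote the matrix $Q(\cdot|U,\cdot)$, and put $\xi=p'-aQ^U$. Then

$$\Delta'-\Delta=(a-b)(Q^U-W)+\xi-\mathbb E[\xi|U].$$

Pinsker's inequality gives $\mathbb E\|\xi\|^2\le2d$, so $\mathbb E\|\Delta'-\Delta\|^2=O(\rho^2v+d)$. Averaging (15) and using the Cauchy–Schwarz inequality,

$$I_{Q'}(A;Y|U)\ge I(A;Y|U)-c_1\big(\rho v+\sqrt{dv}+d\big)$$

for a constant $c_1$. We have $c_1\rho\sqrt{dv}\le d/2+c_1^2\rho^2v/2$, and $c_1\rho d\le d/2$ for small $\rho$. Hence

$$d+\rho I_{Q'}(A;Y|U)\ge\rho I(A;Y|U)-O(\rho^2v).$$

Together with (14) and (16), this proves the lemma. ∎

We need three more facts about $e_0$ and $\Phi$.

First, both are nondecreasing and concave in $B$. To see concavity, mix two laws and include the mixing variable in $U$. Then $I(U;Z)$ is averaged, because both laws give $Z\sim q$. The divergence in (2) is averaged, and $I_Q(U;Y)$ is at least the average.

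Second, for $\rho\le1$,

$$\rho\Phi(B)-O(\rho^2)\le e_0(\rho,B)\le\rho\Phi(B).\tag{17}$$

The upper bound comes from $Q=W$. The lower bound holds because, by Lemma 3, the minimizer has $I_Q(U;Y)=I(U;Y)+O(\rho)$.

Third,

$$e_0(\rho,B)<\rho\Phi(B)\qquad\text{if }\rho>0\text{ and }\Phi(B)>0.\tag{18}$$

Indeed, the test channel $(1-t)W+tP_Y$ gives $e_0(\rho,B)\le(1-t)\rho\Phi(B)+2t^2/w$, and we may take $t$ small.

**Proposition 1.** Let $W$ be regular, and let $0\le B_1<B_0$ satisfy

$$\lambda:=\frac{\Phi(B_0)-\Phi(B_1)}{B_0-B_1}<1 .$$

Then there is $\rho_0\in(0,1/c)$ such that $E=E_r(R_M,B)$ whenever $B\ge B_0$ and $e_0(\rho_0,B)\le\rho_0R_M$.

*Proof.*

*a) The auxiliary receiver.* For $0<\epsilon\le w/2$, let

$$\Gamma(y|x)=\frac{W(y|x)-\epsilon/|\mathcal Y|}{1-\epsilon}.$$

Since $(a-b)\Gamma=(a-b)W/(1-\epsilon)$, estimates (15) and (16) give

$$I(A;J|U)\le(1+c_2\epsilon)\,I(A;Y|U)\tag{19}$$

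for every $P_{UAX}$, where $c_2$ depends only on $W$. Fix $\epsilon$ with $\lambda(1+c_2\epsilon)<1$.

We have $W=\Gamma K_0$, where $K_0(y|j)=(1-\epsilon)\mathbf 1\{y=j\}+\epsilon/|\mathcal Y|$. So $\Gamma$ has linearly independent rows, and it has a right inverse $\Gamma^+$.

For any channel $Q^u$, the matrix $K=K_0+\Gamma^+(Q^u-W)$ has row sums $1$ and satisfies $\Gamma K=Q^u$. It is nonnegative when $Q^u$ is close enough to $W$. By Lemma 3, for small enough $\rho_0$ the minimizer in (2) lies in $\mathcal Q_\Gamma$ for every $P$ and every $\rho\le\rho_0$.

*b) Removing the extra term in (5).* By concavity and (17), the slopes of $e_0(\rho,\cdot)$ to the right of $B_0$ are at most $\rho(\lambda+c_3\rho)$. Here $c_3$ depends on $W$ and $B_0-B_1$.

Let $B\ge B_0$ and $P\in\mathcal A_\Gamma(B)$, with $A$ as in (5). Write $I=I(A;Y|U)$. Lemma 4 and (19) give

$$\begin{aligned}E_0(\rho,P)&\le e_0\big(\rho,B+I(A;J|U)\big)-\rho(1-c\rho)I\\&\le e_0(\rho,B)+\rho\big[(\lambda+c_3\rho)(1+c_2\epsilon)-(1-c\rho)\big]I .\end{aligned}$$

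The bracket is negative for small $\rho$. After decreasing $\rho_0$, we obtain

$$E_0(\rho,P)\le e_0(\rho,B)\qquad\text{for all }P\in\mathcal A_\Gamma(B),\ B\ge B_0,\ \rho\le\rho_0 .\tag{20}$$

*c) Choosing the test channel.* Fix $P\in\mathcal A_\Gamma(B)$. If $I(U;Y)\le R_M$, then $Q=W$ is admissible in (6) and has divergence zero.

Otherwise, let $Q_\rho$ be the minimizer in (2), so that $Q_0=W$. By (20),

$$I_{Q_{\rho_0}}(U;Y)\le E_0(\rho_0,P)/\rho_0\le R_M .$$

By continuity, some $\rho\le\rho_0$ has $I_{Q_\rho}(U;Y)=R_M$. This $Q_\rho$ lies in $\mathcal Q_\Gamma$, and

$$D(Q_\rho\|W|P)=E_0(\rho,P)-\rho R_M\le e_0(\rho,B)-\rho R_M\le E_r(R_M,B).$$

So the two sides of (6) agree at $R=R_M$. ∎

*Cardinality bound.* Fix $\rho$, $P$ and the minimizer $Q$. Keep $P_{X|U}$ and $Q$ fixed, and change the weights $P(u)$ while preserving $P_X$, $Q_Y$, $H(Z|U)$ and $\mathbb Eg$. These are $|\mathcal X|+|\mathcal Y|+1$ linear constraints, so that many nonzero weights suffice. Condition (13) still holds. By convexity $Q$ is still the minimizer, and $E_0$ is unchanged.

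### C. Proof of Theorem 2

Apply Proposition 1 with $B=B_0=R_C$, and set $R_0=e_0(\rho_0,R_C)/\rho_0$. By (18), $R_0<\Phi(R_C)$. The statement on positivity follows from (17). ∎

### D. Proof of Theorem 3

Suppose first that $R^*=0$. Take $\Gamma=W$ in Theorem 1. For $P\in\mathcal A_W(B)$, condition (5) gives

$$I(U;Y)\le R_M+R_C+I(UA;Y)-I(UA;Z).$$

Since $R^*=0$, either $I(UA;Y)=0$ or $I(UA;Z)-I(UA;Y)\ge R_C$. In both cases $I(U;Y)\le R_M$. So $Q=W$ is admissible, and $E_Z=0$.

Now let $R^*>0$, and put $\varphi(R)=\Phi(R+R_C)-R$. This function is concave, and $R^*=\sup\{R\ge0:\varphi(R)>0\}$. Hence $\varphi(R^*)=0$ and $\varphi\le0$ beyond $R^*$. We can choose $0\le R_1<R_2<R^*$ with $\varphi(R_1)>\varphi(R_2)>0$.

The values $B_1=R_1+R_C$ and $B_0=R_2+R_C$ satisfy the hypothesis of Proposition 1. Set

$$R_0=\max\{R_2,\ e_0(\rho_0,R^*+R_C)/\rho_0\}.$$

By (18), $R_0<R^*$. The condition $e_0(\rho_0,R_M+R_C)\le\rho_0R_M$ holds on $[R_0,R^*]$ by monotonicity in $B$. It holds beyond $R^*$ by (17). Proposition 1 now gives the formula for all $R_M\ge R_0$.

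By (17), this value is positive on $[R_0,R^*)$ and zero from $R^*$ on. For $R_M<R_0$, use a code of rate $R_0$ from Section IV and fill part of its message with private randomness. This gives $E_Z>0$. ∎

*Proof of Corollary 2.* If $B\ge I(X;Z)$, increasing $B$ does not change $\mathcal P(B)$. Proposition 1 then gives the same exponent for every larger $R_C$.

Suppose $B<I(X;Z)$. The value $E_r(R_M,B)$ is positive, and $e_0(\rho,B)/\rho$ is nonincreasing in $\rho$. So the maximum defining $E_r$ is attained at some $\rho\in(0,\rho_0)$.

Every $P\in\mathcal P(B)$ satisfies

$$H(X|U)\ge I(X;Z|U)\ge I(X;Z)-B>0 .$$

Thus, with $A=X$, the quantity $v$ in (16) is bounded away from zero. It follows that $I(X;Y|U)\ge\eta$ for some $\eta>0$ independent of $P$. Lemma 4 with $A=X$ gives

$$e_0(\rho,I(X;Z))\ge e_0(\rho,B)+\rho(1-c\rho)\eta .$$

By Theorem 1, raising $R_C$ to $I(X;Z)-R_M$ strictly increases the exponent. ∎
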